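# A Necessary and Sufficient Condition for Consistent Stochastic Approximation under Almost Arbitrary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—A smooth strongly convex mean-risk functional is minimized from measurements with an additive disturbance. The disturbance may depend on the whole past, but not on the current randomization. Among all Borel (or analytic) sets of disturbance sequences that are closed under addition of bounded sequences, we find those that admit a strongly consistent algorithm. They are exactly the sets of probability zero under every process whose conditional Fisher informations have a finite sum. The criterion gives sharp series tests. For example, it is enough that, for all large $n$, about $\sqrt n$ of the first $n$ disturbances lie in a fixed interval. It is also enough that a code fixed in advance describe them, to bounded accuracy, with $\frac12\log_2 n$ bits per measurement.

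## 1. INTRODUCTION

Averaging cannot remove a measurement error that is biased or is produced by an opponent. Randomization often can. If the measurement point is shifted by a test perturbation that the opponent cannot foresee, then the useful signal is correlated with the perturbation and the error is not. The disturbances that can be overcome in this way are traditionally called "almost arbitrary." The term leaves open the basic question about the method: which disturbances are they?

The available answers are sufficient conditions. Consistency without centering or independence of the errors was proved in [2–4] for algorithms of the simultaneous perturbation type [5]. Granichin [1], whose formulation is our starting point, proved it for mean-risk functionals and for errors whose second moments may grow. Later work established convergence rates [6] and, recently, their sharp dependence on the dimension [7]. All these results restrict the size of the disturbance, typically through its second moment. In linear regression with a random design, most errors may be arbitrary if the number of small ones grows faster than $\sqrt n$ [8]. But size cannot be the decisive property, since a known sequence of any size can simply be subtracted.

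Exact answers are known for other questions, in which the law of the noise is given. Shepp [9] showed that finiteness of the Fisher information decides whether an i.i.d. sequence is indistinguishable from all its square-summable translates. Singularity of two given dependent processes is decided by conditional Hellinger distances [10]. Sets of signals detectable in white Gaussian noise are studied in [11]. In our problem no law is given. There is only a set of sequences, within which the opponent acts freely.

In this paper, we give a necessary and sufficient condition on this set. It applies to every analytic set closed under addition of bounded sequences. Either a randomized algorithm with one measurement per step converges on the whole set, or the opponent can hide the minimum point from all algorithms, even those that see the entire infinite record. We then derive exact thresholds in terms of the energy of the disturbance, the frequency of its moderate values, and its description length.

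## 2. FORMULATION OF THE PROBLEM AND ASSUMPTIONS

At the instants $n=1,2,\dots$ the experimenter chooses $x_n\in\mathbb R^r$ and observes

$$y_n=F(w_n,x_n)+v_n. \tag{1}$$

Here $F$ is a Borel function and the random parameters $w_n$ have a common unknown law $\mathrm P_w$ on a set $\mathbb W$. The goal is the minimum point $\theta^*$ of $f(x)=\int F(w,x)\,\mathrm P_w(dw)$.

An *algorithm* generates independent random elements $\Delta_n$, the test perturbation. It computes $x_n$ as a Borel function of $\Delta_1,\dots,\Delta_n,y_1,\dots,y_{n-1}$, and after each measurement it computes an estimate from the data obtained so far. We use the following assumptions, in which the constants $\mu,A,C>0$ are unknown.

**SA.1** $\langle x-\theta^*,\nabla f(x)\rangle\ge\mu\|x-\theta^*\|^2$ for all $x$.

**SA.2** $\|\nabla f(x)-\nabla f(x')\|\le A\|x-x'\|$ for all $x,x'$.

**SA.3** $|F(w,x)|\le C(1+\|x\|^2)$ for all $x$ and all $w\in\mathbb W$.

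**SA.4** For every $n$, the elements $\Delta_n$, $w_n$ and the $\sigma$-algebra
$$\mathcal F_{n-1}=\sigma(v_1,\dots,v_n;\ \Delta_1,\dots,\Delta_{n-1};\ w_1,\dots,w_{n-1})$$
are mutually independent.

Conditions SA.1–SA.3 follow from the hypotheses of [1]. Condition SA.4 is the independence hypothesis used there for the one-measurement algorithm, written for the joint law. It allows the opponent to choose $v_n$ with full knowledge of the past.

Write $v=(v_1,v_2,\dots)$ and $v^n=(v_1,\dots,v_n)$, and let $\ell^\infty$ be the space of bounded sequences. A *class of disturbances* is an analytic set $V\subset\mathbb R^{\mathbb N}$ such that $V+\ell^\infty=V$. Borel sets are analytic, and analytic sets are measurable for every completed Borel probability measure. The invariance means that the noise model allows an unknown bounded component. Any Borel set $V_0$ generates the class $V_0+\ell^\infty$.

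**Formulation of the problem.** Call a class $V$ *admissible* if there is one algorithm whose estimates, whenever SA.1–SA.4 hold, converge to $\theta^*$ almost surely on the event $\{v\in V\}$. Find all admissible classes.

For an absolutely continuous probability density $p$ on $\mathbb R$, let $I(p)=\int (p')^2/p$ be its Fisher information. For all other laws, put $I=\infty$. The functional $I$ is convex [12]. If $I(p)<\infty$, then $I(p)=4\int((\sqrt p)')^2$, and the Cauchy–Schwarz inequality gives

$$\sup p\le\tfrac12\sqrt{I(p)},\qquad \int\sqrt{p(x)p(x-t)}\,dx\ge1-\tfrac18t^2I(p). \tag{2}$$

We call the law $Q$ of a sequence $u$ a *masking law* if it is generated by Borel conditional densities $p_n(\cdot\mid u^{n-1})$ whose informations $I_n=I(p_n(\cdot\mid u^{n-1}))$ satisfy $\sum_nI_n<\infty$ almost surely. An example is a sequence of independent normal variables with variances $\sigma_n^2$ such that $\sum_n\sigma_n^{-2}<\infty$.

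## 3. TEST PERTURBATION AND THE MAIN ALGORITHM

Let $\mathcal G$ be the set of differentiable functions $g:\mathbb R\to\mathbb R$ such that $|g|\le1$, $|g'|\le1$, and $g'$ is Lipschitz with constant 1. This set is convex, and it is compact under locally uniform convergence of $g$ and $g'$. For $L\ge1$ and an integer $z$, define the *gain*

$$G_L(g,z)=g'(z)-L\max_{|t|\le L}|g'(z+t)-g'(z)|-\max_{|t|\le L}g(z+t)^2. \tag{3}$$

If an observation near $z$ is passed through $g$, the three terms account for the useful signal, its nonlinear distortion, and the variance. The gain is concave and continuous in $g$, does not exceed 1, and vanishes for $g=0$.

A *strategy* assigns a function $g_h\in\mathcal G$ to every finite string $h$ of integers. It is *$L$-winning* on $V$ if

$$\sup_N\sum_{n=1}^NG_L(g_{z^{n-1}},z_n)=\infty\qquad\text{for all } z\in V\cap\mathbb Z^{\mathbb N}. \tag{4}$$

Let $\Delta_n=\pm1$ with equal probabilities, and let $e_1,e_2,\dots$ run cyclically through the coordinate vectors of $\mathbb R^r$. Fix $\widehat\theta_0$, and put $N_0=0$, $L_k=3k^3$, and $z_n=\lfloor y_n\rfloor$. The algorithm works in stages. Stage $k$ occupies the instants $N_{k-1}<n\le N_k$ and has its own strategy. Denoting by $g_n$ the function that this strategy assigns to $z^{n-1}$, we put

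$$\begin{cases}
x_n=\widehat\theta_{k-1}+k^{-1}\Delta_ne_k,\\[3pt]
N_k=\inf\Big\{N:\ \sum_{n=N_{k-1}+1}^{N}G_{L_k}(g_n,z_n)\ge k^5\Big\},\\[3pt]
Y_k=\sum_{n=N_{k-1}+1}^{N_k}\Delta_ng_n(y_n),\qquad
\widehat\theta_k=\widehat\theta_{k-1}-k^{-1}e_k\operatorname{sign}Y_k,
\end{cases} \tag{5}$$

where $\operatorname{sign}0=1$. The current estimate is the result of the last completed stage.

Correlating a single measurement with the test perturbation is the device of [1, 2]. Nonlinear transformations of the observations come from robust estimation [12, 13]. Huber's variational formula $I(p)=4\sup_g\int(g'-g^2)p$, with the supremum over smooth compactly supported $g$, explains why the gain (3) is related to the Fisher information.

## 4. CRITERION FOR CONVERGENCE WITH PROBABILITY 1

**Theorem 1.** *A class of disturbances $V$ is admissible if and only if $Q(V)=0$ for every masking law $Q$. More precisely, the following alternative holds.*

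*(a) Let $Q(V)=0$ for every masking law. Then an $L$-winning strategy on $V$ exists for every $L\ge1$. If stage $k$ of algorithm* (5) *uses an $L_k$-winning strategy and SA.1–SA.4 hold, then almost surely on $\{v\in V\}$ all stages end and $\widehat\theta_k\to\theta^*$.*

*(b) Let $Q(V)>0$ for some masking law. Let $f_0,f_1$ be Borel functions with bounded difference, and let $0<\varepsilon<1$. Then there is a rule for generating disturbances from the past that obeys SA.4, always produces $v\in V$, and has the following property. For every algorithm, the laws of the infinite record $(\Delta_n,y_n)_{n\ge1}$ in the two models $y_n=f_i(x_n)+v_n$, $i=0,1$, differ by at most $\varepsilon$ in total variation.*

The proof is in the Appendix.

In case (b), take $f_0(x)=\|x\|^2$ and $f_1(x)=\|x\|^2+\sin x^{(1)}$. Both satisfy SA.1–SA.3, and their minimum points differ. The event that the estimates tend to zero cannot have probability 1 in one model and 0 in the other, so $V$ is not admissible. In particular, admissibility depends neither on the dimension nor on the presence of the parameters $w_n$.

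The criterion shows that *a countable union of admissible classes is admissible*. Thus an experimenter who has countably many admissible noise models need not know which one is true. There is no largest admissible class. Indeed, each class $v+\ell^\infty$ is admissible by Theorem 2(iii) below, whereas $\mathbb R^{\mathbb N}$ is not.

Algorithm (5) cannot be led through infinitely many stages to a wrong answer. The proof shows that under SA.1–SA.4, even when $v\notin V$, almost surely either some stage never ends or $\widehat\theta_k\to\theta^*$.

The passage from compact to analytic sets in the proof follows Vovk [14]. He combined Choquet's theorem with the game-theoretic zero-one law of [15] to identify two notions of probability for binary forecasts. We adapt this scheme to a concave gain. The step specific to our problem is Lemma 2, which turns the absence of a good transformation $g$ into a density of small Fisher information close to the given disturbances.

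## 5. EXACT THRESHOLDS FOR ENERGY, FREQUENCY, AND DESCRIPTION LENGTH

To prove that a class is admissible, it now suffices to check an almost sure property of masking laws. No algorithm has to be designed.

For an integer $M\ge1$, let

$$\nu_n(M)=n^{-1}\#\{j\le n:\ |v_j|\le M\}.$$

A *code* is a function $\lambda$ from finite integer strings to $[0,\infty]$ such that $\sum_{z\in\mathbb Z^n}2^{-\lambda(z)}\le1$ for every $n$. The word lengths of any prefix code have this property, and so does prefix Kolmogorov complexity. The number of bits per measurement needed to describe $v^n$ to accuracy $M$ is

$$b_n(M)=n^{-1}\min\Big\{\lambda(z):\ z\in\mathbb Z^n,\ \max_{j\le n}|z_j-v_j|\le M\Big\}.$$

**Theorem 2.** *(i) Let $c_n>0$ and $\sum c_n<\infty$. The class $V_1=\{v:\sum c_nv_n^2<\infty\}$ is admissible if and only if $\sum\sqrt{c_n}=\infty$.*

*(ii) The class*
$$V_2=\Big\{v:\ \sum_n\nu_n(M)^2=\infty\ \text{ for some }M\Big\}$$
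*is admissible. If $\rho_n\in(0,1]$ is nonincreasing and $\sum\rho_n^2<\infty$, then the class of sequences that, for some $M$, satisfy $\nu_n(M)\ge\rho_n$ for all $n$ is not admissible.*

*(iii) For every code, the class*
$$V_3=\Big\{v:\ \sum_n4^{-b_n(M)}=\infty\ \text{ for some }M\Big\}$$
*is admissible. If $\overline b_n$ is nondecreasing and $\sum4^{-\overline b_n}<\infty$, then there is a code for which the class of sequences that, for some $M$, satisfy $b_n(M)\le\overline b_n$ for all large $n$ is not admissible.*

*In each of the three negative cases, no algorithm is strongly consistent even if the disturbance is restricted to the nonrandom sequences of the class.*

The proof is in the Appendix.

Part (i) locates the result of [1]. Its conditions for almost sure convergence of the one-measurement algorithm, with steps $\alpha_n$ and perturbation sizes $\beta_n$, put the disturbance in $V_1$ with $c_n=\alpha_n^2\beta_n^{-2}$ and $\sum\sqrt{c_n}=\infty$. The divergence of this series therefore cannot be dropped. The other two parts reach disturbances that satisfy no growth condition.

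By part (ii), all but $\sqrt{n/\ln n}$ of the first $n$ measurements, for all large $n$, may be corrupted by errors of any size, chosen with knowledge of the past. Neither $M$ nor the positions of the moderate errors need be known. For linear regression with nonrandom errors, the squared error bound $O(r/(n\nu_n(1)^2))$ of [8] gives consistency when $n\nu_n(1)^2\to\infty$. That bound is optimal for a single sample size. Our condition is weaker because the series collects information from all sample sizes. By the ergodic theorem, $V_2$ also contains almost every realization of every stationary sequence, with no moment or mixing assumption.

By part (iii), a disturbance is harmless if it can be described with $\frac12\log_2n+O(1)$ bits per measurement, and the factor $\frac12$ cannot be increased. For example, let

$$v_n=a_1v_{n-1}+\dots+a_mv_{n-m}+\xi_n,$$

where the order, the real coefficients, and the bounded input $\xi$ are all unknown. The recursion may be unstable, but $|v_n|\le D^n$ for some $D$. To describe $\lfloor v_1\rfloor,\dots,\lfloor v_n\rfloor$, give the coefficients to accuracy $D^{-n}$ and then the bounded integer errors of the resulting one-step predictions. This takes $O(n)$ bits, so one algorithm is consistent under all such disturbances. Compressibility of an individual noise sequence plays a related part in communication with feedback [16].

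For a general class, the proof of Theorem 1 gives only the existence of winning strategies. In an important case they can be written down. Take

$$g_n(y)=\alpha_n\tanh\frac{y}{8L^2},\qquad \alpha_n=\frac1{\sqrt n\,\ln(n+2)}.$$

The function $\ln g_n'$ is Lipschitz with constant $1/(4L^2)$, so $G_L(g_n,z)\ge\frac12g_n'(z)-\alpha_n^2$. Since $\sum\alpha_n^2<\infty$ and $\alpha_n$ decreases, condition (4) holds on the class of sequences with $\limsup_n\sqrt n\,\nu_n(M)/\ln n=\infty$ for some $M$. This class covers all stationary disturbances.

## 6. CONCLUSIONS

For noise models that allow an unknown bounded component, masking laws are the only obstacle to consistent randomized optimization. A single criterion accounts for the classical moment conditions, for tolerance of an overwhelming share of outliers, and for tolerance of compressible disturbances of unlimited growth.

The results concern consistency only. We claim no convergence rate for algorithm (5), and no way of computing its strategies for a general class. The necessity proof uses the opponent's access to past measurements. For disturbances fixed in advance, the criterion remains sufficient and the thresholds of Theorem 2 remain exact, but a general necessary and sufficient condition is not obtained here.

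## APPENDIX

**Proof of Theorem 1.** We first prove four lemmas. The first describes one stage of the algorithm, and the other three produce winning strategies.

**Lemma 1.** *Let SA.4 hold. Consider a stage of algorithm* (5) *with an arbitrary strategy, parameter $L$, stopping threshold $a>0$, points $x^\pm$ corresponding to $\Delta_n=\pm1$, and final sum $Y$. Put $\delta=f(x^+)-f(x^-)$. Suppose that*
$$|F(w,x^\pm)|\le B\ \text{ on }\mathbb W,\qquad|\delta|\ge\eta>0,\qquad L\ge\max\{2B+1,\,2B/\eta\}.$$
*Given the history before the stage, the probability that it ends with $\delta Y\le0$ is at most $\exp(-\eta^2a/2)$.*

*Proof.* By symmetry, let $\delta\ge\eta$. The interval $[v_n-B,v_n+B]$ contains $y_n$ and therefore lies in $[z_n-L,z_n+L]$. Let $d_n$ be the maximum of $|g_n|$ on $[v_n-B,v_n+B]$. It is $\mathcal F_{n-1}$-measurable. By SA.4,

$$m_n:=\mathrm E\{\Delta_ng_n(y_n)\mid\mathcal F_{n-1}\}=\frac12\int\mathrm P_w(dw)\int_{F(w,x^-)}^{F(w,x^+)}g_n'(v_n+t)\,dt.$$

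Compare the integrand with the constant $g_n'(z_n)$. Since $2B\le\delta L$,

$$2m_n\ge\delta g_n'(z_n)-2B\max_{|t|\le L}|g_n'(z_n+t)-g_n'(z_n)|\ge\delta\big(G_L(g_n,z_n)+d_n^2\big).$$

With sums taken over the instants of the stage, we get $\sum m_n\ge\frac\eta2(a+\sum d_n^2)$ at its end. Since $|\Delta_ng_n(y_n)|\le d_n$, Hoeffding's lemma shows that

$$\exp\Big(-\eta\sum(\Delta_ng_n(y_n)-m_n)-\frac{\eta^2}2\sum d_n^2\Big)$$

is a nonnegative supermartingale starting from 1. If the stage ends with $Y\le0$, its value is at least $\exp(\eta^2a/2)$. The maximal inequality gives the assertion. ∎

In Lemmas 2–4, $L\ge1$ is fixed, $G=G_L$, $\sigma=4L^2$, and $R=12\sigma$.

**Lemma 2.** *Let $\varphi:\mathbb Z\to\mathbb R$ and $s\in\mathbb R$. Suppose that no $g\in\mathcal G$ satisfies $\varphi(z)\le s+G(g,z)$ for all $z$. Then there is a random pair $(z,u)$, in which $z$ takes finitely many integer values and $u$ has a density $p$, such that*

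$$\mathrm E\varphi(z)\ge s+\tfrac1{12}I(p),\qquad\mathrm P\{|u-z|>R\}\le\tfrac12R^2I(p). \tag{6}$$

*Proof.* For $\omega=(z,t,c)\in\mathbb Z\times[-L,L]^2$, put

$$H(g,\omega)=g'(z)+c\big(g'(z+t)-g'(z)\big)-\max_{|t'|\le L}g(z+t')^2,$$

so that $G(g,z)=\min_{t,c}H(g,\omega)$. The closed sets $\{g:s+H(g,\omega)\ge\varphi(z)\}$ have empty intersection. By compactness, this is already true for finitely many triples $\omega_j=(z_j,t_j,c_j)$.

Consider the vectors that are dominated coordinatewise by $(s+H(g,\omega_j)-\varphi(z_j))_j$ for some $g\in\mathcal G$. They form a convex set, because $H$ is concave in $g$, and this set misses the nonnegative orthant. A separating hyperplane gives a probability distribution on the triples $\omega_j$ such that

$$\mathrm E\varphi(z)\ge s+\mathrm EH(g,\omega)\qquad\text{for all }g\in\mathcal G. \tag{7}$$

Define

$$\kappa(x)=\frac{e^{-|x|/\sigma}}{2\sigma},\qquad\kappa_\omega(x)=\kappa(x-z)+c\big(\kappa(x-z-t)-\kappa(x-z)\big).$$

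For $|t|\le L$ we have $|\kappa(x-t)-\kappa(x)|\le(e^{1/(4L)}-1)\kappa(x)\le\kappa(x)/(2L)$. Also $|\kappa'|=\kappa/\sigma$ almost everywhere. Hence $\kappa_\omega$ is a probability density and

$$\tfrac12\kappa(x-z)\le\kappa_\omega(x)\le\tfrac32\kappa(x-z),\qquad|\kappa_\omega'(x)|\le\frac{1+5L/2}{\sigma}\,\kappa(x-z)\le2\kappa_\omega(x). \tag{8}$$

Put

$$p=\mathrm E\kappa_\omega,\qquad\psi=-p'/p,\qquad g(y)=\frac16\int\kappa(x-y)\psi(x)\,dx.$$

By (8), $|\psi|\le2$. Since $\int|\kappa'|=1/\sigma$ and $\kappa'$ has total variation $2/\sigma^2$, the function $g$ belongs to $\mathcal G$. Differentiating under the integral, we obtain

$$\mathrm E\big[g'(z)+c(g'(z+t)-g'(z))\big]=-\frac16\int p'\psi=\frac16I(p).$$

For $|t'|\le L$, Jensen's inequality and (8) give

$$g(z+t')^2\le\frac1{36}\int\kappa(x-z-t')\psi(x)^2dx\le\frac1{12}\int\kappa_\omega\psi^2.$$

The right side has expectation $I(p)/12$. Thus $\mathrm EH(g,\omega)\ge I(p)/12$, and (7) gives the first inequality in (6).

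That inequality involves only the law of $z$ and the density $p$, so we may choose the coupling freely. Let $\Phi$ be the distribution function of $p$, and let $\Phi_0$ be that of $z$. For any $x$, the mass of $\kappa_\omega$ lying beyond $x$, as seen from $z$, is at most $\frac32\sigma\kappa(x-z)\le3\sigma\kappa_\omega(x)$. Consequently,

$$|\Phi(x)-\Phi_0(x)|\le\tfrac14Rp(x).$$

Let $u$ have density $p$, and put $z=\min\{j\in\mathbb Z:\Phi_0(j)\ge\Phi(u)\}$. This variable has distribution function $\Phi_0$. If $z>u+R$, then $\Phi_0(u+R)<\Phi(u)$, and so

$$\int_u^{u+R}p\le\Phi(u+R)-\Phi_0(u+R)\le\tfrac14Rp(u+R).$$

Hence some $x\in[u,u+R]$ satisfies $\sqrt{p(x)}\le\sqrt{p(u+R)}-\sqrt{p(x)}$. It follows that

$$\sqrt{p(u)}\le\sqrt{p(x)}+\int_u^x|(\sqrt p)'|\le\int_u^{u+R}|(\sqrt p)'|,$$

and therefore $p(u)\le R\int_u^{u+R}((\sqrt p)')^2$. Integrating over all such $u$ gives $\mathrm P\{z>u+R\}\le R^2I(p)/4$.

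If $z<u-R$, then $\Phi_0(u-R)\ge\Phi(u)$, so $\int_{u-R}^up\le\frac14Rp(u-R)$. The same argument bounds the probability of this event by $R^2I(p)/4$. ∎

Call a function $S$ from finite integer strings to $[0,\infty)$ a *capital* if for every string $h$ there is $g\in\mathcal G$ such that

$$S(hz)\le S(h)+G(g,z)\qquad\text{for all }z\in\mathbb Z. \tag{9}$$

Here $hz$ is the string $h$ followed by $z$. Condition (9) concerns only the increments at each string separately. Thus capitals may be shifted by constants, frozen (take $g=0$), and pasted together, provided they remain nonnegative. Convex combinations of capitals are capitals, by concavity of $G$. Finite pointwise limits of capitals are capitals, by compactness of $\mathcal G$. Since $G\le1$, countable convex combinations of capitals starting from 1 are finite and are capitals as well.

For $E\subset\mathbb Z^{\mathbb N}$, let $\gamma(E\mid h)$ be the infimum of $S(h)$ over all capitals $S$, defined on $h$ and its extensions, such that $\limsup_nS(z^n)\ge1$ for every $z\in E$ extending $h$. Write $\gamma(E)$ when $h$ is the empty string $\varnothing$. Clearly $0\le\gamma\le1$, and $\gamma(E\mid h)=0$ if no element of $E$ extends $h$.

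**Lemma 3.** *(1) The function $\gamma(E\mid\cdot)$ is a capital.*

*(2) If $s<\gamma(E\mid h)$, then the hypothesis of Lemma 2 holds for $\varphi(z)=\gamma(E\mid hz)$.*

*(3) If $E$ is analytic, then $\gamma(E)=\sup\{\gamma(K):K\subset E\text{ compact}\}$.*

*Proof.* (1) Take capitals $S_j$ from the definition with $S_j(h)\to\gamma(E\mid h)$, and functions $g_j$ satisfying (9) for $S_j$ at $h$. Then $\gamma(E\mid hz)\le S_j(hz)\le S_j(h)+G(g_j,z)$. Pass to a convergent subsequence of $g_j$.

(2) Suppose that $\gamma(E\mid hz)\le s+G(g,z)$ for all $z$. If $s<0$, then $G(g,z)\ge-s$ for all $z$. By (3), $g'\ge-s>0$ on the whole line, which is impossible for a bounded function. If $s\ge0$, put $S(h)=s+\varepsilon$ and continue from each $hz$ with a capital that attains $\gamma(E\mid hz)$ to within $\varepsilon$. Letting $\varepsilon\to0$ gives $\gamma(E\mid h)\le s$, a contradiction.

(3) Choquet's theorem [17, Definition 30.1 and Theorem 30.13] asserts this equality for every finite monotone set function on the subsets of a Polish space that has two properties:

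- if $K$ is compact and $\gamma(K)<b$, then $\gamma(U)<b$ for some open $U\supset K$;
- if arbitrary sets $E_i$ increase to $E$, then $\gamma(E_i)\to\gamma(E)$.

For the first property, take a capital $S$ for $K$ and $\varepsilon>0$ with $S(\varnothing)+\varepsilon<b$. The set $U=\{z:\sup_nS(z^n)>1-\varepsilon\}$ is open and contains $K$. Freezing $S$ when it first exceeds $1-\varepsilon$ and adding $\varepsilon$ shows that $\gamma(U)<b$.

For the second, define capitals $T_{ij}$, $j\ge3$, starting from 1. Keep $T_{ij}$ constant until a string $h$ with $\gamma(E_i\mid h)<1-2/j$ is reached. Choose a capital $S$ from the definition of $\gamma(E_i\mid h)$ with $S(h)<1-2/j$. Let $T_{ij}$ have the increments of $S$ until $S$ exceeds $1-1/j$, and then repeat the procedure.

Within a cycle the loss is less than 1, and a completed cycle adds more than $1/j$. Hence $T_{ij}\ge0$. Along $z\in E_i$ every cycle is completed. Therefore, if $z\in E_i$ and $\gamma(E_i\mid z^n)$ does not tend to 1, then $T_{ij}(z^n)\to\infty$ for some $j$.

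Let $T$ be a convex combination of all $T_{ij}$ with positive weights, and let $W=\lim_i\gamma(E_i\mid\cdot)$. Both are capitals. For each $z\in E$, either $W(z^n)\to1$ or $T(z^n)\to\infty$. The capital $(1-\varepsilon)W+\varepsilon T+\varepsilon$ thus gives $\gamma(E)\le\lim_i\gamma(E_i)+2\varepsilon$ for every $\varepsilon\in(0,1)$. The opposite inequality follows from monotonicity. ∎

**Lemma 4.** *If a class $V$ has probability zero under every masking law, then $\gamma(V\cap\mathbb Z^{\mathbb N})=0$.*

*Proof.* Otherwise, Lemma 3 gives a compact $K\subset V\cap\mathbb Z^{\mathbb N}$ with $\gamma(K)>0$. Put $W=\gamma(K\mid\cdot)$. For each string $h$ of length $n-1$, apply Lemma 2 with

$$\varphi(z)=W(hz),\qquad s=W(h)-2^{-n-1}\gamma(K).$$

This is allowed by Lemma 3(2). Denote the resulting density by $p_h$.

Generate pairs $(z_n,u_n)$ successively. Given all previous pairs, the $n$th pair has the law attached to $h=z^{n-1}$. Summing the first inequalities in (6), we obtain

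$$1\ge\mathrm EW(z^N)\ge\frac{\gamma(K)}2+\frac1{12}\sum_{n=1}^N\mathrm EI(p_{z^{n-1}}). \tag{10}$$

The value $W(z^N)$ is zero unless $z^N$ is an initial segment of an element of $K$. Since $K$ is closed and $W\le1$, (10) implies $\mathrm P\{z\in K\}\ge\gamma(K)/2$.

It also implies $\sum_n\mathrm EI(p_{z^{n-1}})\le12$. By the second inequality in (6) and the Borel–Cantelli lemma, $u-z\in\ell^\infty$ almost surely. The invariance of $V$ now gives $\mathrm P\{u\in V\}>0$.

The conditional density of $u_n$ given $u^{n-1}$ is the finite mixture $\sum_h\mathrm P\{z^{n-1}=h\mid u^{n-1}\}\,p_h$. By convexity, its information satisfies $\mathrm EI_n\le\mathrm EI(p_{z^{n-1}})$. Thus $\mathrm E\sum_nI_n\le12$, and the law of $u$ is a masking law. This contradicts the hypothesis. ∎

*Part (a): existence of strategies.* By Lemma 4, some capital starts below $1/4$ and exceeds $3/4$ at some instant along every integer sequence in $V$. The functions $g$ in (9) form a strategy whose total gain exceeds $1/2$ at that instant.

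By invariance, $V=\mathbb R^m\times V^{(m)}$ for every $m$, where $V^{(m)}$ is the class of tails $(v_{m+1},v_{m+2},\dots)$. This class also has probability zero under all masking laws, because prefixing $m$ independent normal coordinates preserves the masking property. Hence, starting from any instant, some strategy gains more than $1/2$ in finite time along every integer sequence in $V$. Playing these strategies one after another gives (4).

*Part (a): convergence.* Suppose that $v\in V$ and stage $k$ starts but never ends. Then $x_n$ takes finitely many values, so $z-v$ is bounded by SA.3, and $z\in V$. This contradicts (4). Thus all stages end on $\{v\in V\}$. The rest of the argument uses only the event that all stages end.

The measurement points of stage $k$ have norm at most $\|\widehat\theta_0\|+1+\ln k$. By SA.3, $|F|\le k$ at these points for all $k$ beyond a nonrandom index. Apply Lemma 1 with $B=k$, $\eta=k^{-2}$, $L=3k^3$, and $a=k^5$. The error bounds $e^{-k/2}$ are summable. Therefore, almost surely for all large $k$, the algorithm moves to the better of its two points whenever their values differ by at least $k^{-2}$. By SA.2,

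$$f(\widehat\theta_k)\le\min_\pm f(\widehat\theta_{k-1}\pm k^{-1}e_k)+k^{-2}\le f(\widehat\theta_{k-1})-\frac{\zeta_k}{k}+\frac{1+A/2}{k^2},$$

where $\zeta_k=|\langle\nabla f(\widehat\theta_{k-1}),e_k\rangle|$. Integrating SA.1 along a segment gives

$$f(x)-f(\theta^*)\ge\tfrac\mu2\|x-\theta^*\|^2. \tag{11}$$

In particular, $f$ is bounded below. Hence $f(\widehat\theta_k)$ converges and $\sum\zeta_k/k<\infty$. Any $r$ consecutive vectors $e_j$ form an orthonormal basis, so SA.1 and SA.2 give

$$\mu\|\widehat\theta_{k-1}-\theta^*\|\le\|\nabla f(\widehat\theta_{k-1})\|\le\zeta_k+\dots+\zeta_{k+r-1}+Ar^2/k.$$

Thus $\sum_k\|\widehat\theta_{k-1}-\theta^*\|/k<\infty$, and a subsequence of the estimates tends to $\theta^*$. It follows that $f(\widehat\theta_k)\to f(\theta^*)$. By (11), $\widehat\theta_k\to\theta^*$.

*Part (b).* Let $D=\max\{1,\sup|f_1-f_0|\}$ and $J=\varepsilon^2/D^2$. For some $m_0$, the set $V\cap\{\sum_{n>m_0}I_n\le J/2\}$ has positive $Q$-measure. It therefore contains a compact set $K$ of positive measure. By Lévy's zero-one law, there are $m>m_0$ and $h\in\mathbb R^m$ such that $Q(K\mid u^m=h)>1-\varepsilon/2$, where the conditional law is generated by the densities $p_n$. Put

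$$\widetilde K=\{u:(h,u_{m+1},u_{m+2},\dots)\in K\}.$$

This set is the product of $\mathbb R^m$ and a compact set, and it lies in $V$ by invariance.

For $n\le m$, let $\widetilde p_n$ be the centered normal density with variance $2m/J$. For $n>m$, let $\widetilde p_n=p_n(\cdot\mid h,u_{m+1},\dots,u_{n-1})$. Let $\tau$ be the first $n$ for which $u^n$ is not an initial segment of an element of $\widetilde K$. Then $\tau=\infty$ exactly when $u\in\widetilde K$. Since $\widetilde p_n$ depends only on $u^{n-1}$, every sequence $u$ satisfies

$$\sum_{n\le\tau}I(\widetilde p_n)\le J. \tag{12}$$

The opponent computes $u_j=y_j-f_0(x_j)$ from the past measurements. For $n\le\tau$, he draws $v_n$ from $\widetilde p_n$ using his own independent randomness. For $n>\tau$, he puts $v_n=v_n^*$, where $v^*\in V$ is fixed. This rule obeys SA.4. If $\tau<\infty$, then $v$ differs from $v^*$ in finitely many places. If $\tau=\infty$, then $u\in V$ and $\sup_n|u_n-v_n|\le D$. In both cases $v\in V$.

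Fix the whole sequence $\Delta$. Then $x_n$ is a function of $u^{n-1}$, and the record is a function of $u$. Let $\mathrm P_i$ be the law of $u$ in model $i$. For $n\le\tau$, the conditional density of $u_n$ is $\widetilde p_n$ under $\mathrm P_0$. Under $\mathrm P_1$, it is the same density shifted by $f_1(x_n)-f_0(x_n)$. In particular, $\mathrm P_0\{\tau=\infty\}>1-\varepsilon/2$.

By (2), the Hellinger affinity of these two conditional densities is at least $1-D^2I(\widetilde p_n)/8$. Use backward induction, inequality (12), and the bound $(1-a)(1-b)\ge1-a-b$ for $a,b\in[0,1]$. They show that, for every $N$, the two laws of $u^{\min(N,\tau)}$ have affinity $\varrho\ge1-D^2J/8$. Their total variation distance is at most $\sqrt{2(1-\varrho)}\le\varepsilon/2$. Letting $N\to\infty$ gives the same bound for the sequence stopped at $\tau$. Hence, for every event $E$,

$$\mathrm P_1(E)\ge\mathrm P_1(E\cap\{\tau=\infty\})\ge\mathrm P_0(E\cap\{\tau=\infty\})-\varepsilon/2\ge\mathrm P_0(E)-\varepsilon.$$

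Averaging over $\Delta$ proves (b). Theorem 1 is proved.

**Proof of Theorem 2.** All the sets in the theorem are Borel and invariant under addition of bounded sequences. For the positive assertions, let $v$ have a masking law with conditional informations $I_n$. By Theorem 1, it suffices to show that the class in question has probability zero.

We use the conditional Borel–Cantelli lemma [18]. For adapted variables with values in $[0,1]$, almost surely their series and the series of their conditional means converge or diverge together. In the case of divergence, the ratio of the partial sums tends to 1.

(i) By (2), the event $|v_n|\ge1/(2\sqrt{I_n})$ has conditional probability at least $1/2$. Thus

$$\mathrm E\{\min(1,c_nv_n^2)\mid v^{n-1}\}\ge\tfrac12\min\big(1,\,c_n/(4I_n)\big).$$

Almost surely on $V_1$, this gives $\sum c_n/I_n<\infty$, and hence

$$\sum\sqrt{c_n}\le\Big(\sum c_n/I_n\Big)^{1/2}\Big(\sum I_n\Big)^{1/2}<\infty.$$

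So $V_1$ has probability zero when $\sum\sqrt{c_n}=\infty$.

If $\sum\sqrt{c_n}<\infty$, take independent centered normal variables with variances $c_n^{-1/2}$. Then $\sum I_n=\mathrm E\sum c_nv_n^2=\sum\sqrt{c_n}$, so this masking law is concentrated on $V_1$.

(ii) Fix $M$. By (2), $\pi_n=\mathrm P\{|v_n|\le M\mid v^{n-1}\}\le M\sqrt{I_n}$, so $\sum\pi_n^2<\infty$ almost surely. The conditional Borel–Cantelli lemma gives $n\nu_n(M)=O(1+\pi_1+\dots+\pi_n)$. By Hardy's inequality [19],

$$\sum_n\Big(\frac{\pi_1+\dots+\pi_n}{n}\Big)^2\le4\sum_n\pi_n^2.$$

Hence $\sum\nu_n(M)^2<\infty$ almost surely, for every $M$.

For the converse, take independent centered normal variables with standard deviations $(\rho_n+1/n)^{-1}$. Their law is masking, and $\mathrm P\{|v_n|\le3\}\ge2(\rho_n+1/n)$ for large $n$. These probabilities have a divergent sum. So almost surely $n\nu_n(3)\ge\rho_1+\dots+\rho_n\ge n\rho_n$ for all large $n$. Increasing $M$ covers the finitely many remaining $n$.

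(iii) Fix $M$, and let $q_n$ be the joint density of $v^n$. By (2), $q_n(v^n)\le2^{-n}\sqrt{I_1\cdots I_n}$ almost surely. The function $2^{-nb_n(M)}$ on $\mathbb R^n$ has Lebesgue integral at most $\sum_{z\in\mathbb Z^n}2^{-\lambda(z)}(2M)^n\le(2M)^n$. Consequently,

$$\mathrm P\big\{2^{-nb_n(M)}>(4M)^nq_n(v^n)\big\}\le2^{-n}.$$

Almost surely, for all large $n$, we therefore have

$$4^{-b_n(M)}\le4M^2(I_1\cdots I_n)^{1/n}.$$

Carleman's inequality $\sum_n(I_1\cdots I_n)^{1/n}\le e\sum_nI_n$ [19] shows that $V_3$ has probability zero.

For the converse, put $\sigma_n=2^{\overline b_n-2}$. Take independent variables with densities $\sigma_n^{-1}\cos^2(\pi x/(2\sigma_n))$ on $[-\sigma_n,\sigma_n]$. Their informations $\pi^2\sigma_n^{-2}$ are summable. Define a code by $\lambda(z)=n\log_2(2\sigma_n+1)$ for $z\in\mathbb Z^n\cap[-\sigma_n,\sigma_n]^n$, and $\lambda(z)=\infty$ otherwise. Since $\sigma_n$ is nondecreasing, rounding toward zero gives $b_n(1)\le\log_2(2\sigma_n+1)\le\overline b_n$ for all large $n$.

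In each negative case we have found a masking law with independent coordinates that is concentrated on the class. Replace finitely many of its first coordinates by normal variables of large variance, so that the total information is at most $J$, as defined in the proof of Theorem 1(b). By invariance, the new law is still concentrated on the class.

Draw $v$ from this law in advance, independently of the algorithm. The affinity bound in the proof of Theorem 1(b) applies without stopping. Hence the records for $f_0=\|x\|^2$ and $f_1=\|x\|^2+\sin x^{(1)}$ differ by at most $\varepsilon/2$ in total variation. An algorithm that is strongly consistent for every nonrandom sequence of the class would, by Fubini's theorem, be strongly consistent for this random disturbance in both models. This is impossible. Theorem 2 is proved.
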